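\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\LL}{\mathsf{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\SCW}{SCW}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\rowsp}{rowsp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Fast Rates for Learning-Based Low-Rank Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many training matrices are needed to learn a sketch for rank-$k$ approximation. The goal is to come within $\eps$ of the best $m\times n$ sketch with $s$ non-zeros per column. Known bounds grow as $1/\eps^2$, the best being $\tilde O(nsk/\eps^2)$. We show that a sketch with $2m$ rows, trained in two rounds, reaches this goal from $\tilde O(ns/\eps)$ samples, for every input distribution. The number $2m$ is exact: with $2m-1$ rows, every learner needs a number of samples that is quadratic in $1/\eps$, up to logarithmic factors.

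We also study mixed sketches. Appending $O(m)$ Gaussian rows lowers the sample size to $\tilde O(nsk/(m\eps))$, even for relative error. For fixed $k$ this is optimal up to a logarithm among all learners with $O(m)$ rows. Finally, if the output may have rank $k+1$, then one round of training and a single Gaussian row already give the $1/\eps$ dependence.
\end{abstract}

\section{Introduction}

Numerical routines are often run many times on inputs that resemble each other, such as the frames of a video. This has motivated \emph{learning-based} algorithms, whose internal parameters are fitted to past inputs. A basic question about such an algorithm is how many past inputs it must see before it performs well on new ones.

Low-rank decomposition is a leading example. Given $A\in\R^{n\times d}$, one wants a rank-$k$ matrix that is nearly as close to $A$ as the truncated singular value decomposition $[A]_k$. The SCW algorithm of Sarl\'os and of Clarkson and Woodruff~\cite{Sar,CW} multiplies $A$ by a \emph{sketch} $S\in\R^{m\times n}$ and searches only in the row space of $SA$. Indyk, Vakilian and Yuan~\cite{IVY} proposed to learn $S$ from $N$ samples of an input distribution. They proved that appending rows to a sketch never hurts, so that random rows can safeguard learned ones. Their Main Theorem is a generalization bound for $m=k=1$. It applies to sketches that satisfy a robustness condition, and it contains terms that do not vanish as $N$ grows.

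Bartlett, Indyk and Wagner~\cite{BIW} removed these restrictions, and Sakaue and Oki~\cite{SO} sharpened their bound. For sketches with $s$ non-zeros per column and inputs with $\|A\|_F=1$, the result is that
\[
O\big(\eps^{-2}\,ns\,(\log m+k\log(d/k)+\log(1/\eps))\big)
\]
samples suffice to come within $\eps$ of the best expected squared error. The factor $\eps^{-2}$ is costly, since sketches are learned precisely in order to make the error very small. We ask whether it can be avoided.

\paragraph{Our Results.}
We show that appended rows do more than safeguard a sketch: they change the rate at which it can be learned. Table~\ref{tab} summarizes the bounds. In each of them the benchmark is the best sketch with $m$ rows and $s$ non-zeros per column, used with output rank $k$.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
 & Rows used & Output rank & Samples\\
\midrule
Bartlett, Indyk, Wagner~\cite{BIW} & $m$ & $k$ & $\tilde O(nsm/\eps^2)$\\
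Sakaue, Oki~\cite{SO} & $m$ & $k$ & $\tilde O(nsk/\eps^2)$\\
\midrule
Theorem~\ref{thm:main}(a) & $2m$ & $k$ & $\tilde O(ns/\eps)$\\
Theorem~\ref{thm:main}(b) & $3m+k+1$ & $k$ & $\tilde O(nsk/(m\eps))$\\
Theorem~\ref{thm:main}(c), any $t\ge1$ & $m+t$ & $k+t$ & $\tilde O(nsk/(t\eps))$\\
\midrule
Theorem~\ref{thm:slow} & $2m-1$ & $k$ & $\tilde\Omega(n/(m^3\eps^2))$\\
Theorem~\ref{thm:fast} & $O(m)$ & any & $\Omega(ns/(m\eps))$\\
\bottomrule
\end{tabular}
\caption{Sample complexity for $\|A\|_F\le1$. Our upper bounds hide only a factor $\log(m/\eps)$. The lower bounds hold for small $\eps$ and large $n$, as specified in the theorems.}
\label{tab}
\end{table}

Our main algorithm trains $m$ rows, freezes them, and then trains $m$ more rows on the same data. Its expected loss exceeds the benchmark by $\tilde O(ns/N)$, with no assumption of robustness, realizability or spectral gap. The proof covers the squared and the unsquared Frobenius loss. With Gaussian rows appended it also covers the approximation ratio, which is an unbounded loss.

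The extra rows are the price of the faster rate, and we show that it must be paid:
\begin{itemize}
\item No learner with at most $2m-1$ rows beats the rate $N^{-1/2}$ by more than a logarithm, for $N$ up to exponential in $n$. This holds even if its sketch is dense and the benchmark has $s=1$.
\item For fixed $k$, our rates with $O(m)$ rows are optimal in $n$, $s$, $m$ and $N$ simultaneously, up to a logarithm.
\end{itemize}
In particular, in the setting of the Main Theorem of~\cite{IVY}, where $m=k=1$ and the spectral norm is normalized, the optimal excess loss is $\tilde\Theta(\sqrt{n/N})$ with one row and $\tilde\Theta(n/N)$ with two. As in~\cite{BIW,SO}, our results concern the number of samples. We do not give an efficient algorithm for minimizing the training loss.

\subsection{Related work}

The closest papers are~\cite{IVY,BIW,SO}. The last two work in the framework of Gupta and Roughgarden~\cite{GR} and prove uniform convergence, which by itself cannot give a rate better than $N^{-1/2}$. The lower bound of~\cite{BIW} for learning is $\Omega(ns+1/\eps)$, for learners that stay within the benchmark class. We take from~\cite{BIW} the plan of counting the sign patterns of a proxy loss, following~\cite{War,GJ}. We take from~\cite{SO} the use of characteristic polynomials and the union bound over sparsity patterns.

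It is known in other settings that a little extra freedom can yield fast rates. Our two rounds are modeled on Audibert's star algorithm for the square loss~\cite{Aud}, and we use the offset symmetrization of Liang, Rakhlin and Sridharan~\cite{LRS}. Bousquet and Zhivotovskiy~\cite{BZ} obtain fast rates for classifiers that may abstain. Bhaskara et al.~\cite{BGIKM} obtain horizon-independent regret for an online learner that plays the better of two options. Greedy portfolios of algorithms are analyzed, with $N^{-1/2}$ rates, in~\cite{BSV}. Our analysis of Gaussian rows uses a bound from~\cite{HMT} and a residual recursion similar to the one for randomly pivoted Cholesky~\cite{CETW}. The lower bounds use Assouad's method and the subspace designs of Guruswami and Kopparty~\cite{GK}.

\section{Preliminaries}

\paragraph{Notation.}
Throughout, $1\le k\le m\le n$ and $1\le s\le m$. The training set $\Tr$ consists of $N$ independent samples from a distribution $\D$ on $\R^{n\times d}$. We write $\E_\D$ and $\E_\Tr$ for averages over $\D$ and over $\Tr$. We write $[S;S']$ for vertical concatenation, $P_E$ for the orthogonal projection onto a subspace $E$, and $x_+=\max\{x,0\}$. Logarithms are natural, and we make the usual measurability assumptions. For an input $A$, let $K=AA^\top$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and let $T(A)=\|A-[A]_k\|_F^2$.

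\paragraph{How sketching works.}
Let $P$ be the projection onto $\rowsp(SA)$. With output rank $r$, the algorithm returns $\SCW_r(S,A)=[AP]_r$. This is a best approximation of $A$ among the matrices of rank at most $r$ whose rows lie in $\rowsp(SA)$ \cite[Lemma~4.2]{IVY}. Define
\[
\Err_r(S,A)=\|A-\SCW_r(S,A)\|_F^2-T(A),\qquad \Err=\Err_k .
\]
If $\mu_1\ge\mu_2\ge\cdots$ are the eigenvalues of $APA^\top$, then
\begin{equation}\label{eq:err}
\Err_r(S,A)=\sum_{i\le k}\lambda_i-\sum_{i\le r}\mu_i,\qquad 0\le\mu_i\le\lambda_i .
\end{equation}
Appending rows can only increase each $\mu_i$. This gives \cite[Theorem~4.1]{IVY}:
\begin{equation}\label{eq:mono}
\Err([S;S'],A)\le\min\{\Err(S,A),\Err(S',A)\}.
\end{equation}

\paragraph{Sketching matrix.}
Let $\cS_{m,s}$ be the set of real $m\times n$ matrices with at most $s$ non-zeros in each column. We fix any non-empty $\cS\subseteq\cS_{m,s}$. The sparsity pattern may thus be prescribed, as in~\cite{IVY}, or learned, as in~\cite{SO}. We put $\OPT=\inf_{S\in\cS}\E_\D\Err(S,A)$.

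\begin{definition}[admissible loss]
A loss $\ell(S,A)=\phi_A(\Err(S,A))$ is \emph{admissible with bound $B$} if each $\phi_A:[0,\infty)\to[0,B]$ is continuous, non-decreasing and concave, with $\phi_A(0)=0$. We write $\LL(S)=\E_\D\,\ell(S,A)$ and $\hat\LL(S)=\E_\Tr\,\ell(S,A)$.
\end{definition}

The loss $\Err$ itself is admissible with $B=1$ when $\|A\|_F\le1$, and with $B=k$ when $\|A\|_2\le1$; take $\phi_A(x)=\min\{x,B\}$. The excess unsquared error is admissible with bound $\sqrt B$ in both cases; take $\phi_A(x)=\min\{\sqrt{T(A)+x}-\sqrt{T(A)},\sqrt B\}$. Every admissible loss inherits~\eqref{eq:mono}. Finally, an input of rank greater than $k$ can be rescaled so that $T(A)=1$, and then $1+\Err$ is the approximation ratio for the squared error.

\section{Training Algorithm}\label{sec:alg}

The algorithm is given an admissible loss, and it solves two training problems up to a tolerance $\eta\ge0$.

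\begin{quote}
\textbf{Round one.} Find $S_1\in\cS$ with $\hat\LL(S_1)\le\inf_{S\in\cS}\hat\LL(S)+\eta$.

\textbf{Round two.} Find $S_2\in\cS$ with $\hat\LL([S_1;S_2])\le\inf_{S\in\cS}\hat\LL([S_1;S])+\eta$.

\textbf{Return} $\hat S=[S_1;S_2]\in\cS_{2m,2s}$.
\end{quote}

Round two resembles the ``Mixed (J)'' procedure of~\cite{IVY}, except that the frozen block is learned. It guarantees that, on the training set, $\hat S$ beats every competitor by a margin proportional to their disagreement.

\begin{lemma}\label{lem:margin}
For any $S^*\in\cS$, the function $h=\ell(\hat S,\cdot)-\ell(S^*,\cdot)$ satisfies $\E_\Tr\big[h+\frac13|h|\big]\le\frac43\eta$.
\end{lemma}

\begin{proof}
Write $\ell_1=\ell(S_1,\cdot)$ and $\ell^*=\ell(S^*,\cdot)$. The sketch $S^*$ is a candidate in both rounds. By~\eqref{eq:mono},
\[
\hat\LL(\hat S)\le\E_\Tr\min\{\ell_1,\ell^*\}+\eta
=\hat\LL(S_1)-\E_\Tr(\ell_1-\ell^*)_++\eta
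\le\hat\LL(S^*)-\E_\Tr(\ell_1-\ell^*)_++2\eta .
\]
Also $\ell(\hat S,\cdot)\le\ell_1$, so $h_+\le(\ell_1-\ell^*)_+$. Hence $\E_\Tr[h+h_+]\le2\eta$. The claim follows because $h+h_+=\frac32(h+\frac13|h|)$.
\end{proof}

\section{Worst Case Bound}

In this section we quantify the effect of random rows on a fixed input. The first part of the next theorem is standard. The second part strengthens~\eqref{eq:mono}: if the output rank grows with the sketch, then each Gaussian row removes an amount of error that is quadratic in the current error.

\begin{theorem}\label{thm:worst}
Fix $S$ and $A$, let $x=\Err(S,A)$, and let $G\in\R^{t\times n}$ have independent standard Gaussian entries.
\begin{enumerate}
\item[(i)] If $T(A)\le1$ and $t\ge k+2$, then $\E_G\Err([S;G],A)\le\min\{x,\ k/(t-k-1)\}$.
\item[(ii)] If $\|A\|_F\le1$ and $t\ge1$, then $\E_G\Err_{k+t}([S;G],A)\le\dfrac{x}{1+tx/(3k)}$.
\end{enumerate}
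\end{theorem}

We need one estimate before the proof.

\begin{lemma}\label{lem:gauss}
If $Q\neq0$ is positive semidefinite and $g$ is a standard Gaussian vector, then
\[
\E\,\frac{g^\top Q^2g}{g^\top Qg}\ge\frac{\tr Q^2}{3\tr Q}.
\]
\end{lemma}

\begin{proof}
We may take $Q=\mathrm{diag}(q_i)$. Put $X=g^\top Qg$. Then $\E[g_i^2X]=\tr Q+2q_i\le3\tr Q$. By Cauchy--Schwarz, $\E[g_i^2/X]\ge(\E g_i^2)^2/\E[g_i^2X]\ge1/(3\tr Q)$. Multiply by $q_i^2$ and sum over $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
(i) We follow~\cite[Section~10]{HMT}. Let $U$ hold the top $k$ left singular vectors of $A$, and put $A'=A-UU^\top A$. The matrix $X=U(GU)^\dagger GA$ has rank at most $k$, and its rows lie in $\rowsp(GA)$. Almost surely $A-X=A'-U(GU)^\dagger GA'$. Since $U^\top A'=0$, these two terms are orthogonal, and $GU$ is independent of $GA'$. Thus
\[
\E\|A-X\|_F^2=T(A)\big(1+\E\|(GU)^\dagger\|_F^2\big)=T(A)\Big(1+\frac{k}{t-k-1}\Big),
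\]
by the formula for the mean of an inverse Wishart matrix. Now apply~\eqref{eq:mono}.

(ii) Write $\SCW_k(S,A)=AP_0$, where $P_0$ projects onto a subspace of $\rowsp(SA)$ of dimension at most $k$. Let $g_1,\dots,g_t$ be the rows of $G$. Let $P_j$ project onto the span of that subspace and $A^\top g_1,\dots,A^\top g_j$. Put $A_j=A(I-P_j)$ and $x_j=\|A_j\|_F^2-T(A)$. Then $x_0=x$, and $\Err_{k+t}([S;G],A)\le x_t$.

Condition on $g_1,\dots,g_j$, and let $Q=A_jA_j^\top$. If $Q\ne0$, the next row adds the direction $A_j^\top g_{j+1}$, so
\[
x_j-x_{j+1}=\frac{g_{j+1}^\top Q^2g_{j+1}}{g_{j+1}^\top Qg_{j+1}} .
\]
Since $Q\preceq K$, the eigenvalues of $Q$ after the first $k$ sum to at most $T(A)$. The first $k$ therefore sum to at least $x_j$, and $\tr Q^2\ge(x_j)_+^2/k$. Also $\tr Q\le1$. By Lemma~\ref{lem:gauss}, the expected decrease is at least $(x_j)_+^2/(3k)$. This also holds when $Q=0$, since then $x_j\le0$.

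By Jensen's inequality, $y_j=\E x_j$ satisfies $y_{j+1}\le y_j-(y_j)_+^2/(3k)$. If $y_t\le0$ we are done. Otherwise all $y_j$ are positive, and
\[
\frac1{y_{j+1}}-\frac1{y_j}\ge\frac{y_j}{3k\,y_{j+1}}\ge\frac1{3k}.
\]
Summing over $j$ gives the claim.
\end{proof}

\section{Generalization Bounds}

We now transfer the gains of Lemma~\ref{lem:margin} and Theorem~\ref{thm:worst} from the training set to the distribution.

\paragraph{Counting sketches.}
The eigenvalues $\mu_i$ are not rational functions of $S$, but they can be compared with a threshold using few polynomials.

\begin{lemma}[Inertia]\label{lem:inertia}
For $\theta\ge0$, we have $\mu_i>\theta$ if and only if $S(K^2-\theta K)S^\top$ has at least $i$ positive eigenvalues.
\end{lemma}

\begin{proof}
The matrices $APA^\top$ and $PA^\top AP$ have the same non-zero eigenvalues. So the number of $\mu_i$ above $\theta$ is the positive index of the form $\|Aw\|^2-\theta\|w\|^2$ on $\rowsp(SA)$. The substitution $w=A^\top S^\top y$ maps onto this space, so it preserves the positive index. It turns the form into $y^\top S(K^2-\theta K)S^\top y$.
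\end{proof}

\begin{fact}[{Warren~\cite{War}; see~\cite[Corollary~2.1]{GJ}}]\label{fact:warren}
If $q\ge p$, then $q$ polynomials of degree at most $\Delta$ in $p$ real variables realize at most $(8e\Delta q/p)^p$ sign vectors in $\{-1,0,1\}^q$.
\end{fact}

\begin{lemma}[Rounded loss]\label{lem:count}
Let $\ell$ be admissible with bound $B$, let $k,\sigma\le M$, and let $p=n\sigma\le N$. There is a function $\tilde\ell\ge0$ with $0\le\ell-\tilde\ell\le Bp/N$ such that, on any $2N$ inputs, the functions $\tilde\ell(S,\cdot)$ with $S\in\cS_{M,\sigma}$ have at most $(eMN/p)^{6p}$ distinct restrictions.
\end{lemma}

\begin{proof}
Let $J=\lceil kN/p\rceil$, and fix $A$. For $0\le j\le J$, let $x_j$ be the least point at which $\phi_A$ equals $jB/J$, if there is one. Round $\Delta_i=\lambda_i-\mu_i$ down to the largest $x_j\le\Delta_i$, and call the result $\tilde\Delta_i$. Set $\tilde\ell=\phi_A(\sum_{i\le k}\tilde\Delta_i)$. Replacing one term at a time and using concavity, we get
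\[
0\le\ell-\tilde\ell\le\sum_{i\le k}\big(\phi_A(\Delta_i)-\phi_A(\tilde\Delta_i)\big)\le kB/J\le Bp/N .
\]

The value of $\tilde\ell$ is determined by the $kJ$ tests $\mu_i>\lambda_i-x_j$ with $j\ge1$. A test with a negative threshold always succeeds. By Lemma~\ref{lem:inertia}, any other test is decided by the number of positive eigenvalues of a symmetric $M\times M$ matrix whose entries are quadratic in $S$. Descartes' rule of signs is exact for real-rooted polynomials. So this number is determined by the signs of the $M$ non-leading coefficients of the characteristic polynomial, each of degree at most $2M$ in $S$.

There are at most $\binom M\sigma^n\le M^p$ maximal sparsity patterns. For each one, apply Fact~\ref{fact:warren} with $q=2NkJM$. Since $J\le2kN/p$ and $k\le M$, the number of restrictions is at most
\[
M^p\,(32eM^2kJN/p)^p\le\big(64eM^5(N/p)^2\big)^p\le(eMN/p)^{6p}.\qedhere
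\]
\end{proof}

\paragraph{Offset deviations.}
Below, $\E_\star$ denotes either $\E_\D$ or $\E_\Tr$, chosen in advance. The next lemma is a form of the argument of~\cite{LRS}.

\begin{lemma}\label{lem:offset}
Let $\mathcal H$ be a class of $[-1,1]$-valued functions with at most $\Gamma$ restrictions to any $2N$ inputs, and let $0<\alpha\le1$. With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies
\[
\E_\D h\le\E_\Tr h+\alpha\E_\star h^2+\frac{8\log(\Gamma/\delta)}{\alpha N}.
\]
\end{lemma}

\begin{proof}
Let $W=\sup_h(\E_\D h-\E_\Tr h-\alpha\E_\star h^2)$ and $\beta=\alpha/8$. Let $A_1,\dots,A_N$ be the training set and $A_1',\dots,A_N'$ an independent copy. Write $a_i=h(A_i)$ and $b_i=h(A_i')$. Put $c_i=b_i$ if $\E_\star=\E_\D$, and $c_i=a_i$ otherwise. By Jensen's inequality,
\[
\E e^{\beta NW}\le\E\sup_h\exp\Big(\beta\sum_i(b_i-a_i-\alpha c_i^2)\Big).
\]
Swap each pair $A_i,A_i'$ independently with probability $\frac12$. This does not change the right side. The $i$-th summand becomes $-\frac\alpha2(a_i^2+b_i^2)+\xi_iu_i$, where $\xi_i$ is a uniform sign and $u_i=(b_i-a_i)(1\pm\frac\alpha2(a_i+b_i))$. We have $u_i^2\le8(a_i^2+b_i^2)$. For fixed data and fixed $h$, averaging over $\xi_i$ therefore contributes a factor of at most
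\[
\exp\big((4\beta^2-\alpha\beta/2)(a_i^2+b_i^2)\big)=1 .
\]
Bounding the supremum by a sum over the restrictions gives $\E e^{\beta NW}\le\Gamma$. Markov's inequality completes the proof.
\end{proof}

\begin{lemma}[Uniform bound]\label{lem:uniform}
In the setting of Lemma~\ref{lem:count}, fix $0<\alpha\le1$ and a function $f$ with values in $[0,B]$. With probability at least $1-\delta$, for all $S\in\cS_{M,\sigma}$ the function $h=\ell(S,\cdot)-f$ satisfies
\[
\E_\D h\le\E_\Tr h+\frac\alpha B\E_\star h^2+\frac{51B}{\alpha N}\Big(p\log\frac{eMN}p+\log\frac1\delta\Big).
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:offset} to the functions $\tilde h/B$, where $\tilde h=\tilde\ell(S,\cdot)-f$. We have $0\le h-\tilde h\le Bp/N$ and $|h^2-\tilde h^2|\le2B^2p/N$. So passing from $\tilde h$ to $h$ costs at most $3Bp/N$.
\end{proof}

With $f=0$, the lemma bounds $\LL(S)$ by $(1+\alpha)\hat\LL(S)+\tilde O(Bp/(\alpha N))$ for all sketches, robust or not. With $f$ the loss of a near-optimal sketch and $\alpha$ optimized, it shows that round one alone has excess loss $\tilde O(B\sqrt{ns/N})+\eta$. The extra rows allow us to keep $\alpha$ constant, because they cancel the quadratic term. This gives our main theorem.

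\begin{theorem}[Main Theorem]\label{thm:main}
Let $\D$ be any distribution, let $N\ge2ns$ and $0<\delta<1$, and put
\[
\Lambda=ns\log\frac{emN}{ns}+\log\frac1\delta .
\]
Let $G\in\R^{t\times n}$ be an independent standard Gaussian matrix. There is an absolute constant $C$ such that each of the following holds with probability at least $1-\delta$ over the training set.
\begin{enumerate}
\item[(a)] For any fixed admissible loss with bound $B$, the $2m$-row sketch $\hat S$ satisfies
\[
\LL(\hat S)\le\inf_{S\in\cS}\LL(S)+\frac{CB\Lambda}{N}+2\eta .
\]
\item[(b)] Suppose $T(A)\le1$ almost surely and $t\ge k+2$. Put $\tau=k/(t-k-1)$ and train with $\phi_A(x)=\min\{x,\tau\}$. Then
\[
\E_G\E_\D\Err([\hat S;G],A)\le\OPT+\frac{C\tau\Lambda}{N}+2\eta .
\]
\item[(c)] Suppose $\|A\|_F\le1$ almost surely and $t\ge1$. Run only round one, with $\phi_A(x)=x/(1+tx/(6k))$. Then
\[
\E_G\E_\D\Err_{k+t}([S_1;G],A)\le\OPT+\frac{Ck\Lambda}{tN}+\eta .
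\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Fix $S^*\in\cS$ with $\LL(S^*)\le\inf_{\cS}\LL+B/N$, and let $h=\ell(\hat S,\cdot)-\ell(S^*,\cdot)$. Apply Lemma~\ref{lem:uniform} to $\cS_{2m,2s}$ with $f=\ell(S^*,\cdot)$, $\alpha=\frac13$ and $\E_\star=\E_\Tr$. Since $h^2\le B|h|$, Lemma~\ref{lem:margin} gives
\[
\E_\D h\le\E_\Tr\big[h+\tfrac13|h|\big]+O(B\Lambda/N)\le\tfrac43\eta+O(B\Lambda/N).
\]

(b) By Theorem~\ref{thm:worst}(i), the left side is at most $\LL(\hat S)$. Since $\ell\le\Err$, we have $\inf_\cS\LL\le\OPT$. Apply (a) with $B=\tau$.

(c) The loss is admissible with $B=6k/t$. If $y=x/(1+x/B)$, then
\[
x=\frac y{1-y/B}\ge y+\frac{y^2}B,\qquad
\frac{x}{1+2x/B}=\frac y{1+y/B}\le y-\frac{y^2}{2B}.
\]
Fix $S^*\in\cS$ with $\E_\D\Err(S^*,A)\le\OPT+B/N$. Write $\ell_1=\ell(S_1,\cdot)$, $\ell^*=\ell(S^*,\cdot)$ and $h=\ell_1-\ell^*$. By Theorem~\ref{thm:worst}(ii) and the two inequalities above, every input with $\|A\|_F\le1$ satisfies
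\[
\E_G\Err_{k+t}([S_1;G],A)-\Err(S^*,A)\le h-\frac{\ell_1^2}{2B}-\frac{(\ell^*)^2}{B}\le h-\frac{h^2}{2B}.
\]
Apply Lemma~\ref{lem:uniform} to $\cS_{m,s}$ with $f=\ell^*$, $\alpha=\frac12$ and $\E_\star=\E_\D$. It bounds the mean of the right side by $\E_\Tr h+O(B\Lambda/N)$. Round one ensures $\E_\Tr h\le\eta$.
\end{proof}

Thus, for $\eps\le B$ and $\eta\le\eps/4$, excess loss $\eps$ is reached from
\[
O\Big(\frac B\eps\Big(ns\log\frac{emB}\eps+\log\frac1\delta\Big)\Big)
\]
samples, where $B=\tau$ in (b) and $B=6k/t$ in (c). Taking $t=m+k+1$ in (b) gives $B=k/m$. The algorithms do not depend on $\delta$, so integrating over $\delta$ gives the same rates in expectation.

\section{Lower Bounds}\label{sec:lower}

An \emph{$m'$-row learner} is any map, possibly randomized, from training sets to real sketches $\hat S$ with at most $m'$ rows. Its \emph{regret} is $\E\,\Err(\hat S,A)-\OPT$, where the expectation is over the training set, the learner and a fresh $A\sim\D$. Here $\cS=\cS_{m,s}$ and $d=n$, and $c,C>0$ are absolute constants.

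\begin{theorem}[$2m$ rows are necessary]\label{thm:slow}
Let $n\ge C(m+\log N)$ and $N\ge n/m$. For every $(2m-1)$-row learner, there is a distribution with $\|A\|_2\le1$ and one with $\|A\|_F\le1$ on which its regret is at least, respectively,
\[
c\sqrt{\frac n{mN}}\qquad\text{and}\qquad\frac c{m+\log N}\sqrt{\frac n{mN}} .
\]
\end{theorem}

\begin{theorem}[Optimality of the fast rate]\label{thm:fast}
Let $m'\ge m$, $n\ge Cm'^2$ and $N\ge ns$. For every $m'$-row learner, there is a distribution with $\|A\|_2\le1$ and one with $\|A\|_F\le1$ on which its regret is at least, respectively,
\[
c\,\frac{m}{m'}\cdot\frac{ns}{N}\qquad\text{and}\qquad c\,\frac{m}{m'^2}\cdot\frac{ns}{N}.
\]
This remains true if the learner's output rank is unrestricted.
\end{theorem}

For fixed $k$ and $m'=O(m)$, the first bound of Theorem~\ref{thm:fast} matches Theorem~\ref{thm:main}(a) up to a logarithm. The second matches (b) with $t=m+k+1$ and (c) with $t=m$. In both proofs below, the competing sketches share one sparsity pattern, so the results also hold when $\cS$ is restricted to that pattern.

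\subsection{Test matrices}

Both proofs use inputs that test whether a given vector lies in a projection of $\rowsp(S)$. The inputs must also prevent spare rows from helping in any other way. We arrange this by hiding the top singular vector in a large block of coordinates.

Let $Z$ be spanned by the last $r=\lceil n/2\rceil$ coordinate vectors, and let $z\in Z$ have independent uniform entries $\pm r^{-1/2}$. Given parameters $\kappa,\zeta,\xi\in(0,1]$, put
\[
\nu=\frac{36(m'+\log(1/\xi))}{r},\qquad\rho=\tfrac12\zeta\sqrt{\kappa\xi}.
\]
For a subspace $E\perp Z$ and a unit vector $v\in E$, the \emph{test for $(E,v)$} is the random matrix $A=K^{1/2}$, where
\[
K=2uu^\top+\kappa(P_E-vv^\top)+\nu(P_Z-zz^\top),\qquad u=\rho v+\sqrt{1-\rho^2}\,z .
\]
The three terms have orthogonal ranges. Hence, for $\nu\le\frac12$,
\begin{equation}\label{eq:norms}
\|A\|_2^2=2,\qquad\|A\|_F^2\le2+\kappa\dim E+36(m'+\log(1/\xi)).
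\end{equation}
Dividing $A$ by a constant divides all errors by its square. We therefore normalize at the end of each proof.

\begin{lemma}\label{lem:test}
Suppose $\nu\le\frac12$, and let $R=\rowsp(S)$ have dimension at most $m'$.
\begin{enumerate}
\item[(i)] If $R\perp Z$ and $v\in P_ER$, then $\mu_1=2$.
\item[(ii)] If $\dist(v,P_ER)>\zeta$, then $\E_z\,\mu_1\le1+2\xi$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app}.

\subsection{Proof of Theorem~\ref{thm:slow}}

Let $m'=2m-1$ and $D=\lfloor n/(4m)\rfloor$. Choose $D$ disjoint blocks of $2m$ coordinates outside $Z$. Write the span of block $b$ as $E_b=E_{b,0}\oplus E_{b,1}$, with two coordinate subspaces of dimension $m$. Set
\[
\beta=\sqrt{D/(6N)}\le\tfrac12,\qquad\xi=\beta/24,\qquad\kappa=1.
\]
The assumption on $n$ ensures $\nu\le\frac12$. Choose $\zeta\in(0,1]$ so that the first coordinate of a uniform unit vector in $\R^m$ has absolute value at most $\sqrt2\zeta$ with probability at most $\xi$.

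For $\omega\in\{0,1\}^D$, define $\D_\omega$ as follows. Pick $b$ uniformly. Pick $a\in\{0,1\}$ equal to $\omega_b$ with probability $(1+\beta)/2$. Pick a uniform unit vector $v\in E_{b,a}$, and output the test for $(E_b,v)$. Every such input has $\lambda_1=2$ and $\lambda_2=\dots=\lambda_{2m}=1$.

\paragraph{The competitor.}
Let the $j$-th row of $S_\omega\in\cS_{m,1}$ be the sum over $b$ of the $j$-th coordinate vector of $E_{b,\omega_b}$. On a test from block $b$ we have $\rowsp(S_\omega A)=AE_{b,\omega_b}$. This space is spanned by $m$ eigenvectors of $K$. Their eigenvalues are $2,1,\dots,1$ if $a=\omega_b$, and $1,\dots,1$ otherwise. The error is $0$ in the first case and $1$ in the second. Hence $\OPT\le(1-\beta)/2$.

\paragraph{The learner.}
Let $R=\rowsp(\hat S)$. Since $\dim R<2m$, each $E_b$ contains a unit vector $y_b$ orthogonal to $P_{E_b}R$. Choose $\hat\omega_b\in\{0,1\}$ so that the component of $y_b$ in $E_{b,1-\hat\omega_b}$ has norm at least $1/\sqrt2$.

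Condition on $b$ and on $a\neq\hat\omega_b$. With probability at least $1-\xi$ we have $\dist(v,P_{E_b}R)\ge|\langle v,y_b\rangle|>\zeta$. By~\eqref{eq:err}, $\Err\ge2-\mu_1\ge0$. So Lemma~\ref{lem:test}(ii) shows that the conditional expected error is at least $(1-\xi)(1-2\xi)\ge1-3\xi$. Averaging over $b$ and $a$,
\begin{equation}\label{eq:ham}
\E_{\D_\omega}\Err(\hat S,A)-\OPT\ge\frac\beta D\,\#\{b:\hat\omega_b\ne\omega_b\}-3\xi .
\end{equation}

Now let $\omega$ be uniform. The training set depends on $\omega$ only through the $N$ labels $(b,a)$. If two values of $\omega$ differ in one bit, the Kullback--Leibler divergence between the laws of the labels is
\[
\frac ND\,\beta\log\frac{1+\beta}{1-\beta}\le\frac{3N\beta^2}D=\frac12 .
\]
By Pinsker's inequality, their total variation distance is at most $\frac12$. Hence $\Pr[\hat\omega_b\ne\omega_b]\ge\frac14$ for each $b$. By~\eqref{eq:ham}, for some $\omega$ the regret is at least $\beta/4-3\xi=\beta/8$. Finally, \eqref{eq:norms} gives $\|A\|_2^2=2$ and $\|A\|_F^2=O(m+\log N)$, and normalizing gives both bounds.\qed

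\subsection{Proof of Theorem~\ref{thm:fast}}

Here we need about $ns$ separate tests, and the learner must not be able to reuse its rows to pass many of them by guessing. Put
\[
g=\lfloor m/s\rfloor,\quad m_0=gs,\quad H=\Big\lfloor\frac n{4g}\Big\rfloor,\quad
w=\Big\lceil\frac{32m'}{m_0}\Big\rceil,\quad b_0=\lfloor H/w\rfloor,\quad D=m_0b_0 .
\]
Then $m/2\le m_0\le m$. For large $C$ we have $H\ge\max\{2m',w\}$, and
\[
\frac{ns}{16w}\le D\le ns,\qquad w\le\frac{66m'}{m}.
\]
Let $Y=Y_1\oplus\dots\oplus Y_g\perp Z$, where the $Y_i$ are disjoint coordinate subspaces of dimension $2H$. Identify each $Y_i$ with the real polynomials of degree less than $2H$. Inside it, take the $s$ subspaces consisting of the multiples of $(x-a)^H$, for $a=1,\dots,s$. This gives $H$-dimensional subspaces $V_1,\dots,V_{m_0}$ of $Y$.

In each $V_j$ choose orthonormal vectors $v_{jbi}$, for $b\le b_0$ and $i\le w$. Set
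\[
E_{jb}=(Y\cap V_j^\perp)\oplus\mathrm{span}\{v_{jbi}:i\le w\}.
\]
Say that a subspace $R\subseteq\R^n$ \emph{passes} $(j,b,i)$ if $\dist(v_{jbi},P_{E_{jb}}R)\le\zeta$. The following lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:design}
There is $\zeta\in(0,1]$ such that every subspace of dimension at most $m'$ passes at most $4m'b_0$ triples.
\end{lemma}

Use this $\zeta$, together with $\xi=\frac18$ and $\kappa=\nu$. For large $C$ we have $m'\nu\le\frac1{32}$. Every test then has $\lambda_1=2$ and $\lambda_2\le\nu$.

Choose the indices $\omega_{jb}\in\{1,\dots,w\}$ independently and uniformly. For each of the $D$ pairs $(j,b)$, the distribution $\D_\omega$ outputs the test for $(E_{jb},v_{jb\omega_{jb}})$ with probability $1/(2N)$. With the remaining probability it outputs the zero matrix.

\paragraph{The competitor.}
For $j\le m_0$, let row $j$ of $S_\omega$ be $\sum_bv_{jb\omega_{jb}}$, and let the other rows be zero. Each $Y_i$ supports only $s$ rows, so $S_\omega\in\cS_{m,s}$. Row $j$ projects onto $E_{jb}$ as $v_{jb\omega_{jb}}$. By Lemma~\ref{lem:test}(i), the error on every test is at most $(k-1)\nu\le\frac1{32}$.

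\paragraph{The learner.}
In expectation, at least $D/2$ pairs are never drawn during training. For such a pair, $\omega_{jb}$ is uniform and independent of the learner's output. By Lemma~\ref{lem:design}, the expected number of undrawn pairs for which $\rowsp(\hat S)$ passes $(j,b,\omega_{jb})$ is at most $4m'b_0/w\le D/8$. So the learner fails at least $3D/8$ pairs in expectation.

Whatever the output rank, \eqref{eq:err} shows that the learner's error on a test is at least $2-\mu_1-m'\nu$. Here $2-\mu_1\ge0$ always, and on a failed pair its mean is at least $\frac34$ by Lemma~\ref{lem:test}(ii). The regret, averaged over $\omega$, is therefore at least
\[
\frac1{2N}\Big(\frac34\cdot\frac{3D}8-\frac D{32}-\frac D{32}\Big)\ge\frac D{10N}=\Omega\Big(\frac m{m'}\cdot\frac{ns}N\Big).
\]
Finally, \eqref{eq:norms} gives $\|A\|_2^2=2$ and $\|A\|_F^2=O(m')$ for every test, and normalizing gives both bounds.\qed

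\section{Conclusions}

We showed that the rate at which a sketch can be learned depends on how many rows the learner may use. Against the best $m$-row sketch, the rate changes from $N^{-1/2}$ to $N^{-1}$, up to logarithms, at exactly $2m$ rows. One random row also gives the fast rate if the output rank may grow by one. Two quantitative questions remain open. Our fast upper and lower bounds differ by a factor $k$ and a logarithm, and we have not determined the exact dependence on $m$ and $s$ between $m$ and $2m$ rows.

\appendix
\section{Missing Proofs of Section~\ref{sec:lower}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
(i) Take $y\in R$ with $P_Ey=v$. Since $P_Zy=0$, we have $Ay=\sqrt2\rho\,u$. So $u\in\rowsp(SA)$, and $\mu_1=2$.

(ii) Let $\theta=1+\xi$ and suppose $\mu_1>\theta$. By Lemma~\ref{lem:inertia}, some $y\in R$ has $y^\top(K^2-\theta K)y>0$. Put $y'=(P_E-vv^\top)y$ and $y''=(P_Z-zz^\top)y$. Then
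\[
2(2-\theta)\langle y,u\rangle^2>\kappa(\theta-\kappa)\|y'\|^2+\nu(\theta-\nu)\|y''\|^2,
\]
and hence
\[
4\rho^2\langle y,v\rangle^2+4\langle y,z\rangle^2>\kappa\xi\|y'\|^2+\tfrac\nu2\|y''\|^2 .
\]
If $\langle y,v\rangle\ne0$, then $v+y'/\langle y,v\rangle$ lies in $P_ER$. The distance assumption thus gives $\|y'\|\ge\zeta|\langle y,v\rangle|$, which is also true when $\langle y,v\rangle=0$. By the choice of $\rho$, the first term on the left is at most the first term on the right. It follows that
\[
4\langle y,z\rangle^2>\tfrac\nu2\big(\|P_Zy\|^2-\langle y,z\rangle^2\big),
\qquad\text{so}\qquad
\langle y,z\rangle^2>\tfrac\nu9\|P_Zy\|^2 .
\]
Let $\Pi$ be the projection onto $P_ZR$. It does not depend on $z$, and its rank is at most $m'$. We have shown that $\mu_1>\theta$ implies $\|\Pi z\|^2>\nu/9$.

Let $x$ be an independent standard Gaussian vector. Using $\cosh a\le e^{a^2/2}$ in each coordinate of $z$,
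\[
\E_z\,e^{r\|\Pi z\|^2/4}=\E_x\E_z\,e^{\sqrt{r/2}\,\langle\Pi x,z\rangle}\le\E_x\,e^{\|\Pi x\|^2/4}\le2^{m'/2}.
\]
By Markov's inequality, $\Pr[\mu_1>\theta]\le2^{m'/2}e^{-r\nu/36}\le\xi$. Since $\mu_1\le2$, we get $\E_z\,\mu_1\le1+2\xi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
Passing depends only on $P_YR$, so we may assume $R\subseteq Y$. We first prove the subspace design property
\begin{equation}\label{eq:design}
\sum_j\dim(R\cap V_j)\le4m'\qquad\text{whenever }\dim R\le m',
\end{equation}
using the Wronskian argument of~\cite{GK}.

Let $R_i=R\cap Y_i$ have dimension $q$, where $1\le q\le m'\le H/2$. The Wronskian of a basis of $R_i$ is a non-zero polynomial of degree less than $2Hq$. A change of basis multiplies it by a non-zero constant. Let $V_j\subseteq Y_i$ consist of the multiples of $(x-a)^H$, and choose a basis of $R_i$ that extends a basis of $R_i\cap V_j$. Then $\dim(R\cap V_j)$ columns of the Wronskian matrix are divisible by $(x-a)^{H-q+1}$. Counting roots with multiplicity gives
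\[
\frac H2\sum_{j:\,V_j\subseteq Y_i}\dim(R\cap V_j)\le2Hq .
\]
Since $\sum_i\dim R_i\le m'$, summing over $i$ proves~\eqref{eq:design}.

Now suppose the lemma is false. Then there are $\zeta_l\to0$ and subspaces $R^{(l)}\subseteq Y$, which we may enlarge to have dimension exactly $m'$, such that $R^{(l)}$ passes more than $4m'b_0$ triples with tolerance $\zeta_l$. For each $l$, some value of $b$ accounts for more than $4m'$ of these triples. Pass to a subsequence along which $b$ is fixed, the sets $I_j=\{i:(j,b,i)\text{ is passed}\}$ are fixed, and $R^{(l)}$ converges to a subspace $R$ in the Grassmannian. Then $\sum_j|I_j|>4m'$.

Fix $j$ and $l$. For $i\in I_j$, choose $y_i\in R^{(l)}$ with $\|P_{E_{jb}}y_i-v_{jbi}\|\le\zeta_l$. For any combination $y=\sum_{i\in I_j}a_iy_i$,
\[
\Big\|P_{E_{jb}}y-\sum_{i\in I_j}a_iv_{jbi}\Big\|\le\zeta_l\sqrt w\,\|a\| .
\]
The vectors $v_{jbi}$ are orthonormal and lie in $V_j$, and $E_{jb}$ contains $Y\cap V_j^\perp$. Therefore
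\[
\|y\|\ge(1-\zeta_l\sqrt w)\|a\|,\qquad\dist(y,V_j)\le\zeta_l\sqrt w\,\|a\| .
\]
For large $l$, the $y_i$ thus span a subspace of $R^{(l)}$ of dimension $|I_j|$, all of whose unit vectors are within $o(1)$ of $V_j$. Any limit point of these subspaces lies in $R\cap V_j$. Hence $\dim(R\cap V_j)\ge|I_j|$ for every $j$, which contradicts~\eqref{eq:design}.
\end{proof}

\end{document}
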